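# Viscosity dependence of the pressure convection–diffusion preconditioner in three dimensions

Claude

*Autonomous unpublished manuscript*

For planar Oseen problems with viscosity $\nu$, GMRES with the pressure convection–diffusion preconditioner is observed to take about $\nu^{-1/2}$ steps. We prove that this law fails in three dimensions. For a fixed swirling flow in a periodic pipe, on all sufficiently fine meshes, there is an initial residual on which GMRES stagnates for $\nu^{-1}$ steps, up to logarithms. A matching upper bound holds on smooth domains for Lipschitz, divergence-free winds that are tangent to the boundary and have a thin zero set, with stable continuous-pressure elements and a small mesh Péclet number. Under the same assumptions we construct another iteration from convection–diffusion and Poisson solves. In exact arithmetic, and up to logarithms, it needs $\nu^{-1/2}$ solves in three dimensions and $\nu^{-1/3}$ in two.

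# Contents

1. Introduction
2. Preliminaries
3. Convergence for general winds
4. Example: swirling pipe flow
5. Conclusions

# 1 Introduction

Each Picard step for the steady Navier–Stokes equations in $d$ dimensions is an Oseen problem with a given wind $b$,

$$-\nu\Delta u+b\cdot\nabla u+\nabla p=f,\qquad \operatorname{div}u=0,$$

which we consider with Dirichlet conditions on $u$. A mixed finite element method produces a matrix $K$, commonly preconditioned by a block triangular matrix $P_R$:

$$K=\begin{pmatrix}F&B^t\\B&0\end{pmatrix},\qquad P_R=\begin{pmatrix}F&B^t\\0&-P_2\end{pmatrix}.\tag{1.1}$$

The pressure convection–diffusion (PCD) preconditioner of Kay, Loghin and Wathen [12] is the choice

$$P_2^{-1}=H_2^{-1}F_pA_p^{-1},\tag{1.2}$$

where $H_2$, $F_p$ and $A_p$ are the mass, convection–diffusion and Laplace matrices on the pressure space.

Loghin and Wathen [14] derived mesh-independent bounds for (1.1) from the stability of the discretization. They reported that in the plane (1.2) lowers the iteration count from $O(\nu^{-1})$ to $O(\nu^{-1/2})$, and pointed out that their bounds could not explain this. Experiments in three dimensions also showed a mild dependence on $\nu$ [20].

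We determine the worst-case exponent in three dimensions, and then improve on it with a different method. Powers of $\log(1/\nu)$ are omitted in the following summary.

- **PCD can need $\nu^{-1}$ steps** (Theorem 9). Take $b=(-x_2,x_1,W)$ in a periodic pipe, with $W$ badly approximable. As $\nu\to0$, the eigenvalues of the continuous preconditioned operator fill a disc about the origin. For $h\le h_0(\nu)$ and a suitable initial residual, GMRES makes essentially no progress for $\nu^{-1}$ steps.
- **PCD needs at most $\nu^{-(d-1)/2}$ steps** (Theorem 7). This requires the assumptions (A1)–(A3) below and $h\le c_0\nu$.
- **Another iteration needs only $\nu^{-(d-1)/(d+1)}$ solves** of convection–diffusion or Poisson type (Theorem 8), under the same assumptions.

All statements refer to exact arithmetic and, as in (1.1), to exact convection–diffusion and Poisson solves.

Published analyses of (1.2) give eigenvalue bounds [7], [17], norm equivalence [14], boundary conditions [8], and a description as a compact perturbation of the Stokes case [3]. The outlying eigenvalues that multiply as $\nu$ decreases were studied in [7]. Field-of-values bounds for other block preconditioners appear in [13], [2], [11], [6]. Among these, the augmented Lagrangian methods are robust in practice, but they require a coupled grad–div solve. Preconditioning by the symmetric part takes $O(\nu^{-1})$ steps [22], and Laplace eigenvalue asymptotics can be used to refine such bounds (see [9]). Outliers have been counted by a Weyl law to bound GMRES for the Helmholtz equation in [15]. Our count also uses transport along streamlines, which removes one dimension.

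Section 2 fixes the setting and proves two facts about residual polynomials. Section 3 contains the upper bounds and section 4 the lower bound.

# 2 Preliminaries

## 2.1 Definitions and standard results

We write $\|\cdot\|$, $\|\cdot\|_s$ and $\|\cdot\|_\partial$ for the norms of $L^2(\Omega)$, $H^s(\Omega)$ and $L^2(\partial\Omega)$. Throughout, $0<\nu\le1$ and $\ell=1+\log(1/\nu)$. We assume the following.

**(A1)** $\Omega$ is a smooth bounded domain in $\mathbb R^d$, $d=2,3$, or the periodic pipe $\{x_1^2+x_2^2<1\}\times\mathbb R/2\pi\mathbb Z$. We fix a smooth extension $n$ of the outward normal, with $|n|\le1$.

**(A2)** The wind satisfies $\operatorname{div}b=0$, $b\cdot n=0$ on $\partial\Omega$, $\|b\|_{W^{1,\infty}}\le C_b$, and $\operatorname{meas}\{|b|\le s\}\le C_bs$ for all $s>0$.

**(A3)** The finite-dimensional spaces $V_h\subset H_0^1(\Omega)^d$ and $Q_h\subset H^1(\Omega)\cap L_0^2(\Omega)$ satisfy the inf-sup condition uniformly in $h$. Every $H^2$ function $v$ in $H^1_0(\Omega)^d$, respectively $L_0^2(\Omega)$, has an approximation in $V_h$, respectively $Q_h$, with $H^1$ error at most $Ch\|v\|_2$.

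Condition (A2) permits nondegenerate stagnation points and walls at rest with nonzero shear. Condition (A3) describes stable elements with continuous pressure on meshes that fit the boundary exactly. Constants, including those hidden in $\lesssim$, depend only on the data in (A1)–(A3).

We identify matrices with operators on $V_h$ and $Q_h$ through the $L^2$ inner product. For $\sigma\ge0$, the form

$$\nu(\nabla u,\nabla v)+(b\cdot\nabla u,v)+\sigma(u,v)$$

defines $F_\sigma$ on $V_h$ and $F_{p,\sigma}$ on $Q_h$. Let $(A_pp,q)=(\nabla p,\nabla q)$ and $B=-\Pi_h\operatorname{div}$, where $\Pi_h$ is the $L^2$ projection onto $Q_h$. Set

$$S_\sigma=BF_\sigma^{-1}B^*,\qquad T_\sigma=S_\sigma F_{p,\sigma}A_p^{-1},$$

and let $K_\sigma$ be $K$ with $F_\sigma$ in place of $F$. We drop the subscript when $\sigma=0$. Then

$$KP_R^{-1}=\begin{pmatrix}I&0\\BF^{-1}&T\end{pmatrix}.\tag{2.1}$$

As in [14], the natural norm is $\|(v,q)\|_H^2=\nu\|\nabla v\|^2+\|q\|^2$, and GMRES minimizes the residual $r^k$ in the dual norm $\|\cdot\|_{H^{-1}}$.

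If $u=F^{-1}B^*p$, then $(Sp,p)=\nu\|\nabla u\|^2$, and the inf-sup condition gives $\|p\|\lesssim\|\nabla u\|$. Hence $\|S\|,\|S^{-1}\|\lesssim\nu^{-1}$. The identity $F_p=\nu A_p+\Pi_hb\cdot\nabla$ and the energy estimate give $\|F_pA_p^{-1}\|\lesssim1$ and $\|A_pF_p^{-1}\|\lesssim\nu^{-2}$. Therefore

$$\|T\|\lesssim\nu^{-1},\qquad\|T^{-1}\|\lesssim\nu^{-3}.\tag{2.2}$$

We use $H^2$ regularity for the Dirichlet, Neumann and Stokes problems. By duality, the Ritz projections onto $V_h$ and $Q_h$ satisfy $\|v-v_h\|\lesssim h\|\nabla(v-v_h)\|$. We also use the trace inequality $\|v\|_\partial^2\lesssim\|v\|\|v\|_1$ and the following consequence of [10, Theorem 3.1.1.1]: if $v\in H^1(\Omega)^d$ and $v\cdot n=0$ on $\partial\Omega$, then

$$\big|\,\|\operatorname{div}v\|^2+\|\operatorname{curl}v\|^2-\|\nabla v\|^2\big|\lesssim\|v\|_\partial^2.\tag{2.3}$$

## 2.2 Residual polynomials

The first result follows Nevanlinna's method of clearing the poles of a resolvent with a determinant [16].

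**Lemma 1** *Let $T$ act on a finite-dimensional Hilbert space, with $\|T\|,\|T^{-1}\|\le\kappa$ and $\kappa\ge2$. Suppose that $I-T=E+R$, where $\|E\|\le\theta<1$ and $\operatorname{rank}R\le m$. If $0<\tau<1$ and*

$$k\ge C_\theta\big((m+1)\log\kappa+\log(1/\tau)\big),$$

*then some polynomial $\pi$ of degree at most $k$ satisfies $\pi(0)=1$ and $\|\pi(T)\|\le\tau$.*

**Proof** Fix $\rho>1$ with $\rho\theta<1$. For $|z|\le\rho$ put $D(z)=I-zR(I-zE)^{-1}$ and $\Delta(z)=\det D(z)=\sum_i\Delta_iz^i$. At most $m$ singular values of $D(z)$ exceed 1. Hence $\Delta$ and the analytic function

$$(I-zE)^{-1}\operatorname{adj}D(z)=\Delta(z)\big(I-z(I-T)\big)^{-1}$$

are bounded by $(C_\theta\kappa)^{m+1}$. The $k$th Taylor coefficient of the latter is $\pi_k(T)$, where $\pi_k(x)=\sum_{i\le k}\Delta_i(1-x)^{k-i}$. Cauchy's estimates give

$$\|\pi_k(T)\|+|\pi_k(0)-\Delta(1)|\le(C_\theta\kappa)^{m+1}\rho^{-k}.$$

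Finally, $|\Delta(1)|^{-1}=|\det(I+RT^{-1})|\le(3\kappa^2)^m$. Take $\pi=\pi_k/\pi_k(0)$. $\square$

The second result is a maximum principle on a finite set.

**Lemma 2** *Let $\nu$ be sufficiently small, $\rho=7\ell^{-3}$ and $k\le1/\nu$. Let $\mathcal Z\subset\mathbb C$ be finite. Suppose that every disc of radius $\rho$ with centre in $\{|z|\le1/8\}$ contains more than $k$ points of $\mathcal Z$ at mutual distances at least $\nu$. Then every polynomial $\pi$ of degree at most $k$ satisfies*

$$\max_{|z|\le1/16}|\pi|\le2\max_{\mathcal Z}|\pi|.$$

**Proof** We may take $\pi$ nonconstant with $\max_{\mathcal Z}|\pi|=1$. Let $u=\log^+|\pi|$ and $m(r)=\max_{|z|\le r}u$.

Fix $z$ with $|z|\le r\le1/8$. The set $\{|\pi|\le1\}$ has at most $k$ components, since each contains a zero of $\pi$. So two of the separated points near $z$ lie in the same component. It follows that $u$ vanishes on a continuum $\mathcal C$ of diameter at least $\nu$, lying within distance $2\rho$ of $z$. The logarithmic capacity of $\mathcal C$ is at least $\nu/4$ [18].

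Let $G$ be the Green potential of the equilibrium measure of $\mathcal C$ in the disc of radius $4\rho$ about $z$. Then $G(z)\ge\log2$, and Frostman's theorem gives $G\le\log(4/\nu)\le2\ell$. Apply the maximum principle, off $\mathcal C$, to $u+m(r+4\rho)G/(2\ell)$. This yields

$$m(r)\le\Big(1-\frac{\log2}{2\ell}\Big)m(r+4\rho).$$

Iterating from $r=1/16$ to $r=1/8$ gives $m(1/16)\le e^{-c\ell^2}m(1/4)$. Since $\pi$ has degree at most $k$, we also have $m(1/4)\le m(1/16)+k\log4$. As $k\le e^\ell$, we obtain $m(1/16)\le\log2$ for small $\nu$. $\square$

# 3 Convergence for general winds

## 3.1 Some useful results

We first study the problem with a reaction term $\sigma\ge1$. Put $\eta=1/\sigma$, $\varepsilon^2=\nu/\sigma$ and $\hat b=b/\sigma$, and define

$$L_0=I-\varepsilon^2\Delta,\qquad L=L_0+\hat b\cdot\nabla,\qquad L^*=L_0-\hat b\cdot\nabla.$$

Let $a_0$ and $a$ be the bilinear forms of $L_0$ and $L$ on $H^1$, and write

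$$\|y\|_\varepsilon^2=\|y\|^2+\varepsilon^2\|\nabla y\|^2,\qquad[y]=\sup_{v\in V_h}\frac{a(y,v)}{\|v\|_\varepsilon}.$$

Until $\sigma$ is fixed at the end of the proof of Lemma 4, constants do not depend on it.

Convection steepens wall layers, so their gradients are not uniformly controlled. The next result shows that their divergence is.

**Lemma 3** *Let $g\in H^1(\Omega)^d$ with $g\cdot n=0$ on $\partial\Omega$ and $\|g\|_\varepsilon\lesssim1$. Let $w,w_0\in g+H_0^1(\Omega)^d$ solve $Lw=0$ and $L_0w_0=0$. Then*

$$\|w\|\le\|w_0\|+C\eta,\qquad\varepsilon\|\operatorname{div}w\|\le\varepsilon\|\operatorname{div}w_0\|+C(\eta+\varepsilon),\qquad\varepsilon^3\|w-w_0\|_2\lesssim1.$$

**Proof** Let $\psi\in H^2\cap H_0^1$. Since $\hat b\cdot\nabla\psi$ vanishes on $\partial\Omega$, integration by parts gives

$$(L_0\psi,\hat b\cdot\nabla\psi)=\varepsilon^2(\partial_j\hat b_i\,\partial_i\psi,\partial_j\psi)=O(\eta)\|\psi\|_\varepsilon^2.$$

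Also $\|\psi\|_\varepsilon\le\|L^*\psi\|$. Expanding $\|L^*\psi\|^2$, and then using regularity and the trace inequality, we find

$$\|L_0\psi\|\le(1+C\eta)\|L^*\psi\|,\qquad\varepsilon^2\|\psi\|_2+\varepsilon^{3/2}\|\partial_n\psi\|_\partial\lesssim\|L^*\psi\|.\tag{3.1}$$

The same bounds hold with $L$ or $L_0$ in place of $L^*$.

We have $\|w_0\|_\varepsilon\le\|g\|_\varepsilon$. The difference $e=w-w_0\in H_0^1$ solves $Le=-\hat b\cdot\nabla w_0$, so (3.1) gives the third claim. Testing with $e$ gives $\|e\|_\varepsilon^2=(w_0,\hat b\cdot\nabla e)$, and hence $\varepsilon^2\|\nabla w\|\lesssim\eta+\varepsilon$.

For the first claim, solve $L^*\psi=w$ with $\psi\in H^1_0$. Green's formula gives

$$\|w\|^2=-\varepsilon^2(g,\partial_n\psi)_\partial=(w_0,L_0\psi),$$

and (3.1) applies.

For the second claim we may assume by density that $g$ is smooth, so that $w,w_0\in H^2$. Let $z=\operatorname{div}w$ and $z_0=\operatorname{div}w_0$, and now solve $L^*\psi=z$ with $\psi\in H^1_0$. Taking the divergence of the two equations, and using $\operatorname{div}\hat b=0$, gives $a(z,\psi)=(w\cdot\nabla\hat b,\nabla\psi)$ and $a_0(z_0,\psi)=0$. By Green's formula,

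$$\|z\|^2=(z_0,L_0\psi)+(w\cdot\nabla\hat b,\nabla\psi)-\varepsilon^2(\operatorname{div}e,\partial_n\psi)_\partial.\tag{3.2}$$

The middle term is $O(\eta/\varepsilon)\|z\|$. On $\partial\Omega$ we have $\operatorname{div}e=\partial_n(w\cdot n)-\partial_n(w_0\cdot n)$. Both $w\cdot n$ and $w_0\cdot n$ belong to $H^2\cap H_0^1$. Moreover

$$L(w\cdot n)=-2\varepsilon^2\nabla n:\nabla w-\varepsilon^2\Delta n\cdot w+(\hat b\cdot\nabla n)\cdot w$$

has norm $O(\eta+\varepsilon)$, and so does $L_0(w_0\cdot n)$. By (3.1), $\|\operatorname{div}e\|_\partial\lesssim\varepsilon^{-3/2}(\eta+\varepsilon)$, and the last term of (3.2) is $O((\eta+\varepsilon)/\varepsilon)\|z\|$. Bounding the first term by (3.1) completes the proof. $\square$

The good behaviour of PCD for time-stepping problems was observed in [19]. When $b=0$, the next lemma concerns the Cahouet–Chabard preconditioner [5], and its first step is the duality argument known for that case [4].

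For $q\in Q_h$, let $\varphi\in L_0^2$ solve $-\Delta\varphi=q$, $\partial_n\varphi=0$, and let $\varphi_h=A_p^{-1}q$ be its Ritz projection. Define

$$\|q\|_X^2=\varepsilon^2\|q\|^2+\|\nabla\varphi\|^2,\qquad U=F_\sigma^{-1}B^*F_{p,\sigma}A_p^{-1},$$

so that $T_\sigma=BU$. Write $|y|_\varepsilon^2=\|y\|^2+\varepsilon^2\|\operatorname{div}y\|^2$. If $y\cdot n=0$ on $\partial\Omega$ and $\psi\in H^1\cap L^2_0$, then

$$(\Pi_h\operatorname{div}y,\psi)=-(y,\nabla\psi)-(\operatorname{div}y,\psi-\Pi_h\psi).$$

For $h\le\varepsilon$ this implies

$$\|\Pi_h\operatorname{div}y\|_X\le(1+Ch/\varepsilon)|y|_\varepsilon.\tag{3.3}$$

**Lemma 4** *There are constants $\sigma\ge1$, $c_0>0$ and $\theta<1$ such that, for $h\le c_0\nu$ and $q\in Q_h$,*

$$\|(I-T_\sigma)q\|_X\le\theta\|q\|_X,\qquad\|Uq\|+\|\nabla\varphi\|_\varepsilon+[Uq-\nabla\varphi]\lesssim\|q\|_X.$$

**Proof** Let $\|q\|_X=1$ and $g=\nabla\varphi$, and suppose that $\mu=h/\varepsilon^2$ is small. The trace inequality gives $\|g\|_\partial^2\lesssim1/\varepsilon$. Hence $\|g\|_\varepsilon^2\le1+C\varepsilon$ by (2.3).

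*Step 1: no convection.* Let $u_0$ be the $a_0$-orthogonal projection of $g$ onto $V_h$. Let $v\in V_h$ minimize $\|\nabla v\|$ subject to $Bv=q$. By the inf-sup condition, $\|\nabla v\|$ and the norm of the Lagrange multiplier $r\in Q_h$ are $O(\|q\|)$.

Solve the Stokes problem $-\Delta z+\nabla s=v$, $\operatorname{div}z=0$, $z\in H_0^1$, and let $z_h$ be the Ritz projection of $z$. Then

$$\|v\|^2=(\nabla v,\nabla(z-z_h))+(r,\operatorname{div}(z_h-z))+(q,s)-(q+\operatorname{div}v,s-\Pi_hs).$$

Thus $\|v\|\lesssim\|\nabla\varphi\|+h\|q\|$, and so $\|v\|_\varepsilon\lesssim1$. On the other hand,

$$a_0(g,v)=-(\varepsilon^2q+\varphi,\operatorname{div}v)=1+O(h/\varepsilon).$$

Hence $\|u_0\|_\varepsilon^2\ge c_1$ for a constant $c_1>0$. Pythagoras' theorem and (2.3) give

$$|g-u_0|_\varepsilon^2\le1-c_1+C\varepsilon.\tag{3.4}$$

*Step 2: the discrete solution.* Take $w$, $w_0$ and $e=w-w_0$ from Lemma 3, and put $\chi=g-u_0-w_0\in H_0^1$. This function is $a_0$-orthogonal to $V_h$ and satisfies $\|\chi\|_\varepsilon\lesssim1$. By duality, $\|\chi\|\lesssim h/\varepsilon=\mu\varepsilon$. By Lemma 3, the Ritz projection $e_h$ of $e$ satisfies $\|e-e_h\|_\varepsilon\lesssim\mu$ and $\|e-e_h\|\lesssim\mu\varepsilon$. Moving the convective derivative onto the test function, we obtain

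$$[\chi]+[e-e_h]\lesssim\mu.$$

Now let

$$p=\varepsilon^2q+\hat b\cdot\nabla\varphi+\varphi,\qquad p_h=\varepsilon^2q+\Pi_h(\hat b\cdot\nabla\varphi_h)+\varphi_h.$$

Then $\|p-p_h\|\lesssim h\|q\|\le\mu\varepsilon$. For $v\in V_h$,

$$a(Uq,v)=-(p_h,\operatorname{div}v),\qquad a(g,v)=-(p,\operatorname{div}v)-(g_i\partial_j\hat b_i,v_j).$$

Therefore $[Uq-g]\lesssim\eta+\mu$. Since $[w]=0$, the element

$$Uq-u_0+e_h=(Uq-g)+w+\chi-(e-e_h)$$

of $V_h$ has $[\,\cdot\,]$-seminorm $O(\eta+\mu)$. Coercivity then gives

$$\|g-Uq-(w+\chi)\|_\varepsilon\lesssim\eta+\mu.\tag{3.5}$$

In particular $\|Uq\|\lesssim1$, which completes the second claim.

*Step 3: comparison.* We have

$$\|\operatorname{div}(w+\chi)\|^2-\|\operatorname{div}(w_0+\chi)\|^2=\|\operatorname{div}w\|^2-\|\operatorname{div}w_0\|^2-2(\nabla\operatorname{div}e,\chi).$$

Lemma 3 and the bound on $\|\chi\|$ therefore give $|w+\chi|_\varepsilon^2\le|w_0+\chi|_\varepsilon^2+C(\eta+\varepsilon+\mu)$. Here $w_0+\chi=g-u_0$. Since $(I-T_\sigma)q=-\Pi_h\operatorname{div}(g-Uq)$, the estimates (3.3)–(3.5) yield

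$$\|(I-T_\sigma)q\|_X^2\le1-c_1+C(\eta+\varepsilon+\mu).$$

Finally $\eta+\varepsilon\le2\sigma^{-1/2}$ and $\mu\le c_0\sigma$. Choose $\sigma$ large and then $c_0$ small. $\square$

From now on $\sigma$ is this constant. The next lemma counts the functions that decay slowly under convection and diffusion.

**Lemma 5** *Let $h\le c_0\nu$ and $\delta>0$. There is a subspace $\mathcal Y\subset H^1(\Omega)^d$ of codimension at most $C_\delta\nu^{-(d-1)/2}\ell$ on which*

$$\|y\|\le\delta\big(\|y\|_\varepsilon+[y]\big).$$

**Proof** Let $\|y\|_\varepsilon+[y]=1$. For $z\in H_0^1$ with Ritz projection $z_h$,

$$(\hat b\cdot\nabla y,z)=a(y,z_h)-a_0(y,z_h)+(\hat b\cdot\nabla y,z-z_h)=O(\|z\|_\varepsilon),\tag{3.6}$$

because $h\lesssim\varepsilon^2$.

The flow $\Phi_t$ of $b$ preserves $\Omega$ and volume, and it is uniformly bi-Lipschitz for $|t|\le1$. Take a small $t_0>0$, put $\rho=\sqrt{t_0}\,\varepsilon$, and define

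$$Ay=\frac1{t_0}\int_0^{t_0}y\circ\Phi_t\,dt,\qquad Jy(x)=\int_\Omega j_x\,y.$$

Here $j_x$ is a standard mollifier of radius $\rho$ centred at $x-2\rho n(x)$, so that its support lies in $\Omega$. The usual estimates give $\|y-Jy\|\lesssim\rho\|\nabla y\|$. They also give $J^*z\in H_0^1$ with $\|J^*z\|_\varepsilon\lesssim t_0^{-1/2}\|z\|$. By (3.6),

$$(J(y-Ay),z)=-\int_0^{t_0}\Big(1-\frac t{t_0}\Big)\big(b\cdot\nabla y,(J^*z)\circ\Phi_{-t}\big)\,dt=O(\sqrt{t_0})\|z\|.$$

We may therefore fix $t_0=t_0(\delta)$ so that $\|y-JAy\|\le\delta/2$.

It remains to count the singular values of $JA$. For $|t|\le t_0$ we have $|\Phi_tx'-x'|\ge|t||b(x')|/2$. Hence the supports of $j_x$ and $j_x\circ\Phi_t$ meet only if $|t|\lesssim\rho/(|b(x)|+\rho)$. Since $\|j_x\|^2\lesssim\rho^{-d}$, the Hilbert–Schmidt norm satisfies

$$\|JA\|_{HS}^2\lesssim\int_\Omega\|A^*j_x\|^2dx\lesssim\frac{\rho^{1-d}}{t_0}\int_\Omega\frac{dx}{|b|+\rho}\le C_\delta\nu^{-(d-1)/2}\ell,$$

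where the last step uses (A2). At most $4\|JA\|_{HS}^2$ singular values exceed $1/2$. If $y$ is orthogonal to the corresponding right singular vectors, then $\|y\|\le2\|y-JAy\|\le\delta$. $\square$

Let $Y=\sigma F_\sigma^{-1}$, and let $Zf$ be the velocity component of $K_\sigma^{-1}(\sigma f,0)$. Both operators act on $V_h$, and

$$\|Yf\|_\varepsilon^2=(f,Yf),\qquad\|Zf\|_\varepsilon^2=(f,Zf).\tag{3.7}$$

**Lemma 6** *If $c_0$ is small enough and $h\le c_0\nu$, then $Z=Z_0+Z_1$ with $\|Z_0\|\le1/2$ and $\operatorname{rank}Z_1\lesssim\nu^{-(d-1)/2}\ell$.*

**Proof** Block elimination gives $Zf=Yf-Uq$, where $T_\sigma q=BYf$. By Lemma 4, (3.3) and (3.7), $\|q\|_X\lesssim\|f\|$. Consider

$$y=Zf+\nabla\varphi=Yf-(Uq-\nabla\varphi).$$

The first expression shows that $\|y\|_\varepsilon\lesssim\|f\|$, and the second that $[y]\lesssim\|f\|$. Since $Zf$ is orthogonal to $\nabla\varphi_h$, the condition $y\in\mathcal Y$ implies

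$$\|Zf\|\le\|y\|+\|\nabla(\varphi-\varphi_h)\|\lesssim(\delta+c_0)\|f\|.$$

Choose $\delta$ and $c_0$ so that this gives $\|Zf\|\le\|f\|/2$. Let $Z_0$ be $Z$ composed with the orthogonal projection onto the subspace $\{f:y\in\mathcal Y\}$. $\square$

## 3.2 The pressure convection–diffusion preconditioner

**Theorem 7** *Let (A1)–(A3) hold, and let $h\le c_0\nu$ and $0<\tau<1$. For every initial residual, GMRES with the preconditioner (1.1), (1.2) achieves $\|r^k\|_{H^{-1}}\le\tau\|r^0\|_{H^{-1}}$ whenever*

$$k\ge C\big(\nu^{-(d-1)/2}\ell^2+\log(1/\tau)\big).$$

**Proof** For $q\in Q_h$ let $u=F^{-1}B^*F_p\varphi_h$ and $f=u-B^*\varphi_h$. Adding the reaction terms to the equation for $u$ gives $u=Uq+Yf$. Hence

$$(T-T_\sigma)q=BYf,\qquad f=Uq-B^*\varphi_h+Yf.$$

Suppose that $Yf\in\mathcal Y$, with $\delta\le1/4$. Then $\|Yf\|\le2\delta\|f\|$ by Lemma 5, so $\|f\|\lesssim\|q\|_X$ by Lemma 4. Now (3.3) and (3.7) give $\|BYf\|_X\lesssim\sqrt\delta\,\|q\|_X$.

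For a fixed small $\delta$, it follows that $I-T$ is the sum of an operator of $X$-norm at most $(1+\theta)/2$ and an operator of rank $O(\nu^{-(d-1)/2}\ell)$. Since $\varepsilon\|q\|\le\|q\|_X\lesssim\|q\|$, the bounds (2.2) allow us to apply Lemma 1 with $\log\kappa\lesssim\ell$.

Let $\pi$ be the resulting polynomial. By (2.1), the residual polynomial $(1-x)\pi(x)$ evaluated at $KP_R^{-1}$ is

$$\begin{pmatrix}0&0\\-\pi(T)BF^{-1}&\pi(T)(I-T)\end{pmatrix}.$$

Its $H^{-1}$-norm is $O(\nu^{-3/2})\|\pi(T)\|_X$. It suffices to use Lemma 1 with tolerance $c\nu^{3/2}\tau$. $\square$

## 3.3 A preconditioner with only large outliers

Small outlying singular values are expensive for a Krylov method, whereas large ones cost one step each. We now construct a preconditioner for which all the outliers are large.

Let $u_*$ be the velocity component of $K_\sigma^{-1}(f,g)$. The system $K(u,p)=(f,g)$ is equivalent to

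$$Ru=u_*,\qquad(u,p)=K_\sigma^{-1}(f+\sigma u,g),\qquad\text{where }R=I-Z.\tag{3.8}$$

Put $t=\nu^{-(d-1)/(d+1)}$, and let $Z'$ be the operator $Z$ formed with the larger viscosity $t\nu\le1$. Define

$$j=\lceil\ell\rceil,\qquad G=(Z')^j,\qquad M=I+\nu^{-1}GG^*.$$

Thus $G$ consists of $j$ implicit Euler steps with artificial viscosity.

**Algorithm 1.** Apply conjugate gradients with preconditioner $M$ and zero initial guess to $R^*MRu=R^*Mu_*$. Then recover $(u,p)$ from (3.8). In every application of $K_\sigma^{-1}$, at either viscosity, use block elimination with $S_\sigma^{-1}$ replaced by

$$F_{p,\sigma}A_p^{-1}\sum_{i<m}(I-T_\sigma)^i.$$

Adjoints are those of the resulting approximate operators.

By a *solve* we mean one application of the inverse of $F_\sigma$, $F_\sigma^*$, $A_p$ or a mass matrix. When $V_h$ is a product of scalar spaces, all of these are scalar problems.

**Theorem 8** *Let (A1)–(A3) hold, and let $h\le c_0\nu$ and $0<\tau<1$. Put $\ell_\tau=\ell+\log(1/\tau)$. With $m=\lceil C\ell_\tau\rceil$, Algorithm 1 attains an $H$-norm error of at most $\tau\|(f,g)\|_{H^{-1}}$ using*

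$$O\big(\nu^{-(d-1)/(d+1)}\ell^3\ell_\tau^2\big)$$

*solves and multiplications by finite element matrices.*

**Proof** We first take $K_\sigma^{-1}$ to be exact and study $\hat R=M^{1/2}RM^{1/2}$.

*Lower bound.* By (3.7),

$$(Rv,v)=\|Rv\|^2+\varepsilon^2\|\nabla Zv\|^2.$$

Hence $\|R\|\le1$, and Poincaré's inequality gives $\nu\|v\|^2\lesssim(Rv,v)$.

Let $z=Zv-Z'v$, which lies in $\ker B$. Subtracting the equations for $Zv$ and $Z'v$ and testing with $z$ gives

$$\|z\|^2+t\varepsilon^2\|\nabla z\|^2=(t-1)\varepsilon^2(\nabla Zv,\nabla z).$$

So $\|z\|^2\le t(Rv,v)$, and $\|v-Z'v\|^2\le4t(Rv,v)$. Since $Z'$ is a contraction, $\|v-Gv\|\le j\|v-Z'v\|$. The splitting $v=(v-Gv)+Gv$ and the Cauchy–Schwarz inequality now give

$$(M^{-1}v,v)=\sup_{y\ne0}\frac{(v,y)^2}{\|y\|^2+\nu^{-1}\|G^*y\|^2}\le\|v-Gv\|^2+\nu\|v\|^2\lesssim j^2t\,(Rv,v).$$

Therefore every singular value of $\hat R$ is at least $c/(j^2t)$.

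*Upper bound.* Lemma 6 at viscosity $t\nu$ gives $Z'=Z_0+Z_1$, with $\|Z_0\|\le1/2$ and

$$\operatorname{rank}Z_1\lesssim(t\nu)^{-(d-1)/2}\ell=t\ell.$$

Thus $G-Z_0^j$ has rank $O(t\ell^2)$, while $\nu^{-1}\|Z_0^j\|^2\le1$. So only $O(t\ell^2)$ eigenvalues of $M$ exceed 2. Since $\|R\|\le1$, only $O(t\ell^2)$ singular values of $\hat R$ exceed 2.

*Inexact solves.* By Lemma 4, truncating the series changes $K_\sigma^{-1}$, as a map from $H^{-1}$ to $H$, by $O(\nu^{-C}\theta^m)$. The operators $R$, $M$ and $\hat R$ change by the same order, since the square root is Lipschitz on self-adjoint operators bounded below by $I$. For $m\ge C\ell_\tau$, both singular value bounds therefore persist, with 2 replaced by 3. Since $\|R^{-1}\|\lesssim\nu^{-1}$, the solution of (3.8) changes by at most $\frac12\tau\|(f,g)\|_{H^{-1}}$.

*Cost.* The eigenvalues of $MR^*MR$ are the squared singular values of $\hat R$. As in [1], multiply the Chebyshev polynomial for the interval $[c^2/(j^2t)^2,9]$ by one factor $1-x/\lambda$ for each eigenvalue $\lambda>9$. These factors are bounded by 1 on that interval. Hence $O(t\ell^2\ell_\tau)$ steps reduce the energy error by a factor $c\nu^C\tau$, which covers all changes of norm. Each step uses $O(jm)$ solves and multiplications. $\square$

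# 4 Example: swirling pipe flow

Let $\Omega$ be the periodic pipe, with cylindrical coordinates $(r,\vartheta,x_3)$, and let

$$b=(-x_2,x_1,W).$$

This wind satisfies (A2). For every $\nu$ it solves the unforced Navier–Stokes equations, with the wall moving with the fluid. We take $W>0$ *badly approximable*, meaning that $\operatorname{dist}(jW,\mathbb Z)\ge c/j$ for all $j\ge1$. An example is $W=\sqrt2$. Constants may now depend on $W$.

**Theorem 9** *For this wind, let the spaces satisfy (A3). There is a constant $A_0$ with the following property. For every sufficiently small $\nu$ and every $h\le h_0(\nu)$, there is an initial residual for which GMRES with the preconditioner (1.1), (1.2) satisfies*

$$\|r^k\|_{H^{-1}}\ge(1-C\sqrt\nu)\,\|r^0\|_{H^{-1}}\qquad\text{for all }k\le\nu^{-1}\ell^{-A_0}.$$

In this section $T$ denotes the continuous operator on complex $L_0^2(\Omega)$. Thus $Tq=-\operatorname{div}u$, where

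$$-\Delta\varphi=q,\quad\partial_n\varphi=0,\qquad\mathcal Fu=\nabla\mathcal F\varphi,\quad u\in H_0^1,\qquad\mathcal F=-\nu\Delta+\partial_\vartheta+W\partial_3.$$

We use the parameters

$$N=\nu^{-1/2},\qquad\delta=\ell^{-3},\qquad\alpha=\ell^{-A},\qquad J=\alpha N.$$

The symbol $\ell^*$ stands for a factor $C\ell^c$ whose exponent $c$ is absolute and may change from line to line. We choose $A$ large enough that $\ell^*\sqrt\alpha\to0$ for each of the finitely many such factors below.

## 4.1 Separation of variables

For each integer $j\in[J,2J]$, let $m$ be the integer nearest to $-jW$. Put

$$\omega=\omega_j=m+jW\in[-\tfrac12,\tfrac12],\qquad\beta=\beta_j=\nu j^2\le4\alpha^2.$$

The functions $f(r)e^{im\vartheta+ijx_3}$ form a subspace, or *sector*, which reduces $T$. It has an orthogonal basis of Neumann eigenfunctions $\varphi_n=f_n(r)e^{im\vartheta+ijx_3}$, with eigenvalues $\kappa_n=a_n^2+j^2$. Here $a_n$ are the positive zeros of the Bessel derivative $J_m'$, and $f_n$ is the multiple of $J_m(a_nr)$ with $\int_0^1f_n^2\,r\,dr=1$ and $\gamma_n=f_n(1)>0$.

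We need three facts:

$$\sum_n\frac{\gamma_n^2}{\kappa_n}\lesssim\frac1J;\qquad\gamma_n^2\le3\ \text{ and }\ 2\le a_{n+1}-a_n\le2\pi\quad\text{if }a_n\ge2|m|+2.\tag{4.1}$$

The first is the trace inequality. The second follows from Lommel's formula $\gamma_n^2=2/(1-m^2/a_n^2)$ [21]. For the third, Bessel's equation shows that the continuous angle $\arctan(-J_m'/J_m)$ has derivative in $[1/2,3/2]$ on $[2|m|+2,\infty)$. This also shows that every interval of length $2\pi$ in that range contains some $a_n$.

Put $\xi_n=\nu\kappa_n$ and $s_n=\xi_n+i\omega$, so that $\mathcal F\varphi_n=s_n\varphi_n$. Write $\partial_\pm=\partial_1\pm i\partial_2$ and $u_\pm=u_1\pm iu_2$. Since $\partial_\pm$ changes $m$ to $m\pm1$, a particular solution for $q=\varphi_n$ is

$$\tilde u_\pm=\frac{s_n}{s_n\pm i}\,\frac{\partial_\pm\varphi_n}{\kappa_n},\qquad\tilde u_3=\frac{\partial_3\varphi_n}{\kappa_n}.$$

From $\operatorname{div}u=\frac12(\partial_-u_++\partial_+u_-)+\partial_3u_3$ we obtain $-\operatorname{div}\tilde u=\zeta_n\varphi_n$, where

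$$\zeta_n=\zeta(s_n,\beta),\qquad\zeta(s,\beta)=\frac{s^2}{1+s^2}+\frac{\beta}{(1+s^2)\operatorname{Re}s}.\tag{4.2}$$

This formula contains the mechanism. The map $s\mapsto s^2/(1+s^2)$ wraps the right half-plane around the origin, and the axial motion makes the frequencies $\omega_j$ dense. For planar rigid rotation the frequencies are integers.

We must still impose the wall condition. For $e\in\{+1,-1,0\}$ define

$$\nu\mu_e^2=\beta+i(\omega+e),\qquad g_e(r)=\frac{I_m(\mu_er)}{I_m(\mu_e)},\qquad\Lambda_e=g_e'(1),$$

where $I_m$ is the modified Bessel function. On the wall, $\partial_\pm\varphi_n$ and $\partial_3\varphi_n$ have amplitudes $\mp m\gamma_n$ and $ij\gamma_n$. We cancel the wall values of $\tilde u$ with the solutions

$$w_e=\frac{I_{m+e}(\mu_er)}{I_{m+e}(\mu_e)}\,e^{i(m+e)\vartheta+ijx_3}$$

of $\mathcal Fw=0$. The Bessel recurrences and Green's formula give

$$\partial_\mp w_\pm=\frac{\mu_\pm^2}{\Lambda_\pm\mp m}\,g_\pm\, e^{im\vartheta+ijx_3},\qquad\int_0^1g_ef_l\,r\,dr=\frac{\nu\Lambda_e\gamma_l}{s_l+ie}.$$

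Hence the matrix of $T$ on the sector is $T_{ln}=\zeta_n\delta_{ln}+x_l^ty_n$. The vectors $x_l,y_n\in\mathbb C^3$ have components

$$x_l^\pm=\frac{\Lambda_\pm}{\Lambda_\pm\mp m}\,\frac{\nu\mu_\pm^2\gamma_l}{s_l\pm i},\qquad x_l^0=\frac{\nu j\Lambda_0\gamma_l}{s_l},\qquad y_n^\pm=\frac{\mp ms_n\gamma_n}{2\kappa_n(s_n\pm i)},\qquad y_n^0=-\frac{j\gamma_n}{\kappa_n}.\tag{4.3}$$

Both sequences are square summable and $\zeta_n\to1$. So $T-I$ is compact on the sector.

To estimate $\Lambda_e$, note that

$$\Lambda_e=\int_0^1\big(g_e'\chi'+(m^2r^{-2}+\mu_e^2)g_e\chi\big)\,r\,dr$$

for every $\chi$ of finite energy with $\chi(1)=1$. Take $\chi=\bar g_e$. Since $\operatorname{Re}\mu_e^2\ge0$, the modulus $|\Lambda_e|$ is comparable to the same integral with $|\mu_e|^2$ in place of $\mu_e^2$. The trace inequality then gives $|\Lambda_\pm|\gtrsim|\mu_\pm|\gtrsim N$. Taking $\chi=(1-N(1-r))_+$ and using Cauchy–Schwarz gives $|\Lambda_0|\lesssim N$. Consequently, if $|\omega|\ge\delta$,

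$$\frac{\Lambda_\pm}{\Lambda_\pm\mp m}=1+O(\alpha),\qquad|x_l^0|\le\ell^*\alpha\gamma_l,\qquad|x_l|\lesssim\gamma_l,\qquad|y_l|\lesssim\frac{J\gamma_l}{\kappa_l}.\tag{4.4}$$

## 4.2 Eigenvalues

Call $(j,n)$ *admissible* if $s_n$ belongs to

$$\mathcal S=\{s:\ \operatorname{Re}s\ge\delta,\ |\operatorname{Im}s|\ge\delta,\ |s|\le1/2\}.$$

By (4.1), there are $O(JN)$ admissible pairs, hence at most $1/\nu$.

**Lemma 10** *If $(j,n)$ is admissible, then $T$ has an eigenvalue $\lambda$ in sector $j$ with $|\lambda-\zeta_n|<\sqrt\alpha/N$.*

**Proof** Let $|\lambda-\zeta_n|\le\sqrt\alpha/N$. By (4.2), $|\operatorname{Im}\lambda|\gtrsim\delta^2$. Consider the $3\times3$ matrix

$$\Sigma(\lambda)=\sum_{l\ne n}\frac{y_lx_l^t}{\zeta_l-\lambda}.$$

We claim that $\|(I+\Sigma)^{-1}\|\le\ell^*$.

First consider the indices with $\xi_l>\alpha$. For these $a_l\gtrsim\sqrt\alpha N$, so all of (4.1) applies. From (4.2),

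$$\zeta_l-\zeta_n=\frac{\xi_l-\xi_n}{1+s_l^2}\left(\frac{(1-\beta/\xi_n)(s_l+s_n)}{1+s_n^2}-\frac\beta{\xi_l\xi_n}\right).$$

The bracket has modulus at least $c(\xi_l+\delta)$, and $|\xi_l-\xi_n|\gtrsim\sqrt\delta\,|l-n|/N$. Hence

$$|\zeta_l-\zeta_n|\ge\min(1,|l-n|/N)/\ell^*,\tag{4.5}$$

and the same bound holds for $|\zeta_l-\lambda|$.

The terms with $\xi_l<\delta/2$ or $|l-n|>N$ have $|\zeta_l-\lambda|\ge1/\ell^*$. They contribute at most $\ell^*\sum J/\kappa_l\le\ell^*\sqrt\alpha$ to $\Sigma$. The others contribute at most $\ell^*(J/N^2)\sum_{0<|l-n|\le N}N/|l-n|\le\ell^*\alpha$.

The indices with $\xi_l\le\alpha$ do not give a small contribution, but its phase can be controlled. For them $s_l=i\omega+O(\alpha)$. By (4.2)–(4.4),

$$\zeta_l=\tilde\zeta_l+O(\alpha),\qquad x_l=\gamma_l\big(x+O(\ell^*\alpha)\big),\qquad y_l=\frac{j\gamma_l}{\kappa_l}\big(y+O(\alpha)\big).$$

Here the numbers $\tilde\zeta_l$ are real and bounded, $x=(1,1,0)^t$, and $y$ is a bounded real vector independent of $l$. Using the first part of (4.1), we conclude that

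$$\Sigma=\phi\,yx^t+O(\ell^*\sqrt\alpha),\qquad\phi=\sum_{\xi_l\le\alpha}\frac{j\gamma_l^2}{\kappa_l(\tilde\zeta_l-\lambda)},\qquad|\phi|\le\ell^*.$$

The imaginary parts of all terms of $\phi$ have the same sign, so $|\operatorname{Im}\phi|\gtrsim|\operatorname{Im}\lambda|\,|\phi|$. Since $x^ty$ is real, it follows that $|1+\phi\,x^ty|\gtrsim\delta^2$. The Sherman–Morrison formula and a Neumann series prove the claim.

An eigenvector with $n$th component 1 is given by

$$v_l=-\frac{x_l^t(I+\Sigma)^{-1}y_n}{\zeta_l-\lambda}\qquad(l\ne n),$$

provided that

$$\lambda-\zeta_n=x_n^t(I+\Sigma(\lambda))^{-1}y_n.$$

The right side is analytic on the disc considered and bounded there by $\ell^*\alpha/N<\sqrt\alpha/N$. Rouché's theorem gives a solution. $\square$

Choose one such eigenvalue for each admissible pair, and let $\mathcal Z$ be the set of these eigenvalues.

**Lemma 11** *Every disc of radius $7\delta$ with centre in $\{|z|\le1/8\}$ contains at least $c\delta^2\alpha/\nu$ points of $\mathcal Z$ at mutual distances at least $\nu$.*

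**Proof** *Counting.* Write the centre as $s_*^2/(1+s_*^2)$, with $\operatorname{Re}s_*\ge0$ and $|s_*|^2\le1/7$. Within distance $3\delta$ of $s_*$ there is an axis-parallel square of side $\delta$ contained in $\mathcal S$. If $s_n$ lies in this square, then by (4.2) and Lemma 10 the associated eigenvalue lies in the given disc.

Since $W$ is badly approximable, the numbers $\omega_j$ with $J\le j\le2J$ are $O(1/J)$-dense modulo 1. So at least $c\delta J$ of the lines $\operatorname{Im}s=\omega_j$ cross the square. By (4.1), each of them carries at least $c\delta N$ points $s_n$ of the square. This gives $c\delta^2JN$ admissible pairs.

*Separation.* Say that two distinct admissible pairs *collide* if their values $\zeta_n$ differ by at most $3\sqrt\alpha/N$. Pairs that do not collide give eigenvalues at least $\sqrt\alpha/N\ge\nu$ apart. By (4.5), there are no collisions within a sector, and a given pair collides with at most one pair from any other sector.

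Fix $j\ne j'$, and put $\beta=\beta_j$, $\beta'=\beta_{j'}$ and

$$\Delta=|\beta-\beta'|\asymp\nu J|j-j'|.$$

On the convex set $\{\operatorname{Re}s\ge\delta/2,\ |s|\le0.6\}$, the map $\zeta(\cdot,\beta')$ is bi-Lipschitz with constants $\ell^*$. The derivatives of $\zeta$ up to third order are also bounded there by $\ell^*$. By the implicit function theorem, the equation $\zeta(\Xi(s),\beta')=\zeta(s,\beta)$ defines a map $\Xi$ on $\mathcal S$, which is the identity when $\beta=\beta'$. Taylor's formula gives

$$\Xi(s)=s+(\beta-\beta')\frac{1+s^2}{2s\operatorname{Re}s}+O(\ell^*\alpha^2\Delta)\qquad\text{in }C^1(\mathcal S).$$

For $s=\xi+i\omega_j$, the imaginary part of the fraction is $\omega_j(1-|s|^{-2})/(2\xi)$. Its $\xi$-derivative has constant sign and modulus at least $\delta$. So $\xi\mapsto\operatorname{Im}\Xi(\xi+i\omega_j)$ is monotone, with slope at least $\Delta/\ell^*$ in modulus.

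A collision of $(j,n)$ with a pair from sector $j'$ forces $|\operatorname{Im}\Xi(s_n)-\omega_{j'}|\le\ell^*/N$. This has two consequences. First,

$$\operatorname{dist}\big((j-j')W,\mathbb Z\big)\le\ell^*(\Delta+1/N).\tag{4.6}$$

Second, $\xi_n$ is confined to an interval of length $\ell^*/(N\Delta)$. So the two sectors have at most $\ell^*\min(N,1/\Delta)\le\ell^*/(\Delta+1/N)$ collisions.

Let $|j-j'|$ range over a dyadic interval $[D,2D)$. The corresponding multiples of $W$ are at distance at least $c/D$ from each other and from 0, modulo 1. Hence at most $\ell^*D(\nu JD+1/N)$ of these differences satisfy (4.6). Each difference occurs for $O(J)$ pairs of sectors, so this range accounts for at most $\ell^*JD$ collisions.

Summing over dyadic $D\le J$, there are at most $\ell^*J^2=\ell^*\alpha JN$ collisions in all. This is $o(\delta^2JN)$. Discarding every pair involved in a collision proves the lemma, since $JN=\alpha/\nu$. $\square$

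## 4.3 Stagnation of GMRES

**Proof of Theorem 9** Take $A_0=A+7$. By Lemma 11, Lemma 2 applies to $\mathcal Z$ with $k=\lfloor\nu^{-1}\ell^{-A_0}\rfloor$.

Let $v_0$ be the normalized function $J_0(ar)$, where $a$ is the first positive zero of $J_0'$. For $m=j=0$ no wall correction is needed, so (4.2) gives

$$Tv_0=\lambda_0v_0,\qquad\lambda_0=\frac{\nu^2a^4}{1+\nu^2a^4}.$$

Since $T-I$ is compact on each sector, every $\lambda\in\mathcal Z$ has a unit left eigenvector $\psi_\lambda$ in its sector. Let $w$ be uniformly distributed on the complex unit sphere of their span, whose dimension is at most $1/\nu$. For each $\lambda$, the event $|(w,\psi_\lambda)|<\nu$ has probability less than $\nu$. We can therefore fix $w$ with $|(w,\psi_\lambda)|\ge\nu$ for all $\lambda\in\mathcal Z$.

Define the real function

$$q_0=v_0+\sqrt\nu\,(w+\bar w).$$

Its three terms have zero, positive and negative axial frequencies. They therefore lie in orthogonal invariant subspaces, and $\|q_0\|^2=1+2\nu$.

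Let $\pi$ have degree at most $k$, with $\pi(0)=1$ and $\|\pi(T)q_0\|\le2$. Testing with $\psi_\lambda$ gives $|\pi(\lambda)|\le2\nu^{-3/2}$ on $\mathcal Z$. By Lemma 2, $|\pi|\le4\nu^{-3/2}$ for $|z|\le1/16$. Cauchy's estimate then gives $|\pi(\lambda_0)-1|\lesssim\sqrt\nu$. Since $\|\pi(T)q_0\|\ge|\pi(\lambda_0)|$, we conclude that

$$\operatorname{dist}\big(q_0,\operatorname{span}\{Tq_0,\dots,T^kq_0\}\big)\ge(1-C\sqrt\nu)\|q_0\|.\tag{4.7}$$

It remains to pass to the discrete operators, which we now denote by $T_h$. Fix $\nu$. If $q_h\to q$ in $L^2$, then Céa's lemma, applied to the Neumann problem and then to the velocity problem, gives $T_hq_h\to Tq$. Hence $T_h^i\Pi_hq_0\to T^iq_0$ for $i\le k$.

The vectors $Tq_0,\dots,T^kq_0$ are linearly independent, because $(q_0,\psi_\lambda)\ne0$ for more than $k$ distinct nonzero $\lambda$. So the distance in (4.7) is the limit of its discrete counterpart. By (2.1), that counterpart equals $\|r^k\|_{H^{-1}}$ for $r^0=(0,\Pi_hq_0)$. After enlarging $C$, the theorem follows for $h\le h_0(\nu)$. $\square$

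**Remark 1** The proof bounds all residual polynomials of degree at most $k$. Theorem 9 therefore also holds for restarted GMRES, and for any other method whose residual has the form $\pi(KP_R^{-1})r^0$ with $\deg\pi\le k$ and $\pi(0)=1$. In particular, the $H^{-1}$-norm of the residual stagnates whichever inner product GMRES is implemented in.

# 5 Conclusions

Under (A1)–(A3), the worst-case mesh-independent iteration count for PCD in three dimensions is $\nu^{-1}$, up to logarithms. It is attained by a fixed rigid motion, for which the preconditioned spectrum surrounds the origin. The rate $\nu^{-1/2}$ reported in [14] thus does not extend beyond the plane. On resolved meshes it can be recovered in three dimensions, and improved to $\nu^{-1/3}$ in two, by combining the same kinds of solves so that the slow modes become large outliers.

These results are asymptotic, and we have not optimized the constants or the logarithms. The lower bound is proved for the periodic pipe and a specially chosen initial residual, with no explicit value of $h_0(\nu)$. The upper bounds do not cover corners, inflow boundaries, large mesh Péclet numbers, or winds whose gradients grow as $\nu\to0$. In floating-point arithmetic, Algorithm 1 can be expected to need reorthogonalization.
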